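# Stretched-Exponential Bounds for Robust Linear MDPs with Changing Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

When the transition kernel of a Markov decision process (MDP) changes arbitrarily between episodes, competing with the best fixed policy takes exponentially many episodes. In tabular MDPs, polynomially many episodes still suffice to match the *robust value*, the best loss that can be guaranteed against the unknown set of possible kernels. We show that this guarantee does not extend to linear MDPs, and we determine what replaces it. For every $c<1/2$, matching the robust value to constant accuracy can require $\exp(H^c)$ episodes, where $H$ is the horizon. This holds with dimension $d=\mathrm{poly}(H)$, two actions, a fixed known loss and i.i.d. kernels. Conversely, $\mathrm{poly}(d)\exp(\tilde O(\sqrt H))$ episodes suffice against any adaptive sequence of losses and kernels under bandit feedback. The optimal exponent of the horizon is therefore $1/2$.

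## 1 Introduction

A reinforcement learning agent is often deployed among users or competitors whose behavior changes. Adversarial MDPs model this by letting an opponent choose the loss in every episode. Linear MDPs (C. Jin et al., 2020) extend the model to large state spaces by making losses and transitions linear in $d$ known features.

For a fixed unknown kernel, Kong et al. (2023) viewed the linear adversarial MDP as linear optimization over policies and obtained $\tilde O(K^{4/5})$ regret in $K$ episodes. Their view has since led to $\tilde O(\sqrt K)$ regret (H. Liu et al., 2024), also in polynomial time (H. Liu et al., 2026). They closed by proposing a further problem: robust linear MDPs in which the kernel itself changes between episodes.

This problem needs a different benchmark. With changing kernels, competing with the best fixed policy takes $2^{\Omega(H)}$ episodes even with two states per step (Tian et al., 2021). The standard alternative is the robust, or minimax, value. Tabular learners can match it with regret polynomial in all size parameters, without knowing the uncertainty set and without any limit on the changes.

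One would expect the same for linear MDPs. Under the usual $d$-rectangular uncertainty, the robust action-value function is linear in the features and satisfies a Bellman equation. If each MDP is revealed after its episode, the regret is at most $dH^2$ (Section 5). We show that under bandit feedback the expectation is wrong. Our contributions are the following.

- **A lower bound.** No learner has regret $\mathrm{poly}(d,H)K^{1-\delta}$ against the robust value, for any fixed $\delta>0$. For every $c<1/2$, the regret can stay linear for $\exp(H^c)$ episodes with $d=\mathrm{poly}(H)$. With quasi-polynomial $d$, it can stay linear for $\exp(\Omega(\sqrt H/\log^3H))$ episodes.
- **An upper bound with the same exponent.** With two actions, $\mathrm{poly}(d,H)\exp(O(\sqrt{H\log(dH)}))$ episodes suffice for any constant accuracy. The algorithm needs neither a simulator nor an exploratory assumption, and its bound does not depend on the number of states.
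- **A new construction.** The upper bound shows that an ordinary combination lock, which costs $2^{\Omega(H)}$ episodes, cannot be built in this model. We instead record the learner's progress in the *release times* of hidden Gaussian vectors. This makes the progress robust while revealing nothing about the secret.

**Table 1.** Episodes needed for a small constant average regret, with two actions and bandit feedback.

| | Model | Kernels | Benchmark | Episodes |
|---|---|---|---|---|
| Kong et al. (2023)¹; H. Liu et al. (2024, 2026) | linear | fixed | best policy | polynomial |
| Tian et al. (2021) | tabular | arbitrary | best policy | $2^{\Omega(H)}$ |
| Tian et al. (2021); Appel and Kosoy (2025); J. Liu et al. (2026) | tabular | arbitrary | robust value | polynomial |
| Theorem 1 | linear | arbitrary | robust value | $\le\mathrm{poly}(d,H)\,e^{O(\sqrt{H\log(dH)})}$ |
| Theorem 2 | linear, $d=\mathrm{poly}(H)$ | i.i.d. | robust value | $\ge e^{H^c}$ for any $c<1/2$ |

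¹ Under an exploratory assumption, with a dependence on its eigenvalue.

## 2 Related Work

**Linear adversarial MDPs.** Besides the works above, Kulkarni et al. (2026) and Levy et al. (2026) give efficient algorithms with $\tilde O(\sqrt K)$ regret. All of these assume one fixed kernel.

**Changing transitions.** Abbasi-Yadkori et al. (2013) study adversarial kernels under full information. Under bandit feedback, regret against the best policy can be controlled by limiting the total corruption (T. Jin et al., 2023) or the number of adversarial steps (Schlisselberg et al., 2026).

Closest to our setting are tabular results with no such limit. Tian et al. (2021) obtain $\tilde O(K^{2/3})$ regret against the minimax value of a game whose opponent is unobserved. Appel and Kosoy (2025) obtain $\tilde O(\sqrt K)$ regret for robust MDPs, and J. Liu et al. (2026) obtain this rate for games.

**Robust linear MDPs.** Uncertainty that is rectangular across the $d$ factors was studied by Goyal and Grand-Clément (2023), and used with linear features by Ma et al. (2022) and Z. Liu and Xu (2024). In these learning results the data come from one nominal kernel, and the uncertainty set is a prescribed ball around it. Here the changing kernels generate the data, and the set is unknown.

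**Techniques.** Exponential lower bounds are known when only the optimal value function is linear (Weisz et al., 2021, 2022). In our instances every episode is a linear MDP, which would be learnable in polynomial time if it were repeated. We take the idea of repeated guesses at a hypercube secret from Weisz et al. (2022), and that of hiding state by redrawing the kernel from Tian et al. (2021). Our nested time windows resemble the counter of Dwork et al. (2010).

The algorithm selects its exploration by a minimax argument, as do Lattimore and György (2021) and Foster et al. (2022). Its analysis uses the coverability of linear MDPs (Xie et al., 2023) and an enlarged denominator in the style of Neu (2015).

## 3 Preliminaries

The state space $\mathcal S$ and action space $\mathcal A$ are finite but arbitrarily large. Episodes have $H$ steps and begin at a fixed state $s_1$. The learner knows a feature map $\phi:\mathcal S\times\mathcal A\to\Delta([d])$. We assume $|\mathcal A|,d\ge2$ and write $\alpha=\min\{|\mathcal A|,d\}$. For a distribution $\mu$ and a function $V$, let $\mu V=\sum_s\mu(s)V(s)$.

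**Definition 1 (Linear MDP).** A linear MDP $M$ consists of pairs $(\theta_{h,i},\mu_{h,i})\in[0,1]\times\Delta(\mathcal S)$, one for each step $h\in[H]$ and factor $i\in[d]$. Its losses and transitions are
$$\ell_h(s,a)=\sum_i\phi_i(s,a)\theta_{h,i},\qquad P_h(\cdot\mid s,a)=\sum_i\phi_i(s,a)\mu_{h,i}.$$
We write $V_M^\pi$ for the expected total loss of policy $\pi$ in $M$.

Simplex features are the usual convention for robust linear MDPs. They satisfy the normalization of Kong et al. (2023).

Before episode $k$, an adversary who knows the past chooses a linear MDP $M_k$. The learner follows a policy $\pi_k$, possibly randomized and history dependent. It observes only its own states, actions and losses.

**Assumption 1 ($d$-rectangular uncertainty).** There are nonempty sets $\mathcal U_{h,i}\subseteq[0,1]\times\Delta(\mathcal S)$, fixed in advance and unknown to the learner, such that every $M_k$ lies in $\mathcal U=\prod_{h,i}\mathcal U_{h,i}$.

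Set $V^*_{H+1}=0$ and define
$$f^*_{h,i}=\sup_{(\theta,\mu)\in\mathcal U_{h,i}}\big(\theta+\mu V^*_{h+1}\big),\qquad V_h^*(s)=\min_a\langle\phi(s,a),f_h^*\rangle.\tag{1}$$
The *robust value* is $V^*=V_1^*(s_1)$. By backward induction it equals $\min_\pi\sup_{M\in\mathcal U}V_M^\pi$. The regret is
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^KV_{M_k}^{\pi_k}-KV^*.\tag{2}$$
The greedy policy for $f^*$ has expected loss at most $V^*$ in every episode. Hence (2) is at most the usual regret against the best fixed policy.

## 4 Algorithm

Like the method of Kong et al. (2023), Algorithm 1 runs exponential weights over a finite class and adds explicit exploration. The members of our class are candidate upper bounds on $f^*$, which we call certificates (Section 4.1). A certificate can be checked on short pieces of an episode, which is cheaper than evaluating a whole policy (Section 4.2).

The parameters are $\kappa\in(0,1)$ and $L\in[H]$. We cut the episode into $n=\lceil H/L\rceil$ *stages*. Stage $j$ contains the steps $h_j\le h<h_{j+1}$, where $h_j=(j-1)L+1$ for $j\le n$ and $h_{n+1}=H+1$.

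> **Algorithm 1: Exponential weights over certificates**
>
> Let $q_1$ be uniform on $\mathcal F$. Set $G=5H^2\kappa^{-n-1}\alpha^L$ and $\eta_0=G^{-1}\sqrt{2\log|\mathcal F|/K}$.
>
> For $k=1,\dots,K$:
> 1. Draw a plan $(\rho,S)$ from the distribution that Lemma 2 provides for $q_k$.
> 2. With probability $1-\kappa$, follow $\rho$. Otherwise draw $j\in[n]$ uniformly, probe during stage $j$, and follow $\rho$ elsewhere.
> 3. Compute $\hat V_k^f$ by (4) for every $f\in\mathcal F$.
> 4. Set $q_{k+1}(f)\propto q_k(f)\exp(-\eta_0\hat V_k^f)$.

### 4.1 Certificate Construction

Let $\mathcal F=(\kappa\mathbb Z\cap[0,2H])^{H\times d}$, so that $\log|\mathcal F|\le dH\log(1+2H/\kappa)$. For $f\in\mathcal F$, let $V_h^f(s)=\min_a\langle\phi(s,a),f_h\rangle$ and $V^f_{H+1}=0$. Let $\pi^f$ be a deterministic policy attaining these minima. We say that $f$ *certifies* $M$ if $\theta_{h,i}+\mu_{h,i}V^f_{h+1}\le f_{h,i}$ for all $h,i$.

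**Lemma 1.** Some $f^\circ\in\mathcal F$ certifies every $M\in\mathcal U$ and satisfies $V_1^{f^\circ}(s_1)\le V^*+\kappa H$.

### 4.2 Residual Estimation

Let $Y_j$ be the loss incurred in stage $j$. The residual of $f$ in that stage is
$$X_j^f=Y_j+V^f_{h_{j+1}}(s_{h_{j+1}})-V^f_{h_j}(s_{h_j}).$$
A *stage policy* $\rho$ looks at the first state of each stage and selects a deterministic Markov rule for that stage. We write $\mathbb E_M^{\rho,j,\pi}$ for expectation when $\rho$ is followed before stage $j$ and $\pi$ is followed during it.

A *plan* consists of a stage policy $\rho$ and sets $S_j^f\subseteq\mathcal S$ for all $j,f$. There are finitely many plans. A plan gives $f$ the score
$$\Phi_M^f(\rho,S)=V_1^f(s_1)+\sum_{j=1}^n\kappa^{-j}\,\mathbb E_M^{\rho,j,\pi^f}\Big[\mathbf 1\{s_{h_j}\in S_j^f\}X_j^f\Big].\tag{3}$$

**Lemma 2.** For every $q\in\Delta(\mathcal F)$ there is a distribution over plans such that, for every linear MDP $M$,
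$$\mathbb E_{(\rho,S)}\Big[V_M^\rho-\sum_fq(f)\Phi_M^f(\rho,S)\Big]\le\kappa ndH.$$

This distribution depends only on $q$ and known quantities.

To estimate (3), choose for each state $s$ actions $a_s^1,\dots,a_s^{p(s)}$ whose features form a maximum-volume basis of the span of $\{\phi(s,a)\}_a$. This is a barycentric spanner (Awerbuch and Kleinberg, 2008), and $p(s)\le\alpha$. By Cramer's rule,
$$\phi(s,a)=\sum_tc_t(s,a)\phi(s,a_s^t),\qquad|c_t(s,a)|\le1.$$
To *probe* at step $h$, draw $t_h\in[p(s_h)]$ uniformly and play $a_{s_h}^{t_h}$. If stage $j$ is probed, set
$$\hat V_k^f=V_1^f(s_1)+n\kappa^{-j-1}\mathbf 1\{s_{h_j}\in S_j^f\}\,X_j^f\prod_{h_j\le h<h_{j+1}}p(s_h)\,c_{t_h}\big(s_h,\pi_h^f(s_h)\big).\tag{4}$$
If no stage is probed, set $\hat V_k^f=V_1^f(s_1)$.

## 5 Analysis

We first state the guarantee for Algorithm 1 and then the lower bound.

**Lemma 3.** Under Assumption 1, Algorithm 1 satisfies
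$$\mathrm{Reg}(K)\le3\kappa dH^2K+5H^2\kappa^{-n-1}\alpha^L\sqrt{2K\log|\mathcal F|}.$$

Probing a stage costs the factor $\alpha^L$, and each stage boundary multiplies errors by $1/\kappa$. Balancing the two gives the upper bound.

**Theorem 1.** Let $\epsilon\in(0,1]$ and $\iota=\log(6dH^2/\epsilon)$. With suitable $\kappa$ and $L$, Algorithm 1 has $\mathrm{Reg}(K)\le\epsilon K$ for all
$$K\ge\exp\big(4\sqrt{H\iota\log\alpha}+O(\iota)\big).$$

Our main result is that the square root cannot be improved.

**Theorem 2.** There are absolute constants $C,m_0$ with the following property. Let $r\ge1$ and $b\ge2$ be integers with $m=b^r\ge m_0$, and let
$$H\ge Cr^6bm^2,\qquad d\ge m^{Cr}.$$
There are a feature map with two actions and a fixed known loss such that, for every learner and every $K\le e^{m/10}$, some $d$-rectangular set $\mathcal U$ and some i.i.d. sequence $M_k\in\mathcal U$ give
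$$\mathrm{Reg}(K)\ge K/64.$$

Let $K^*(d,H)$ be the least $K$ such that every two-action feature map of dimension $d$ admits a learner guaranteeing $\mathrm{Reg}(K)\le K/100$ under Assumption 1.

**Corollary 1.** For every $c<1/2$ there is an integer $C_c$ such that, for large $H$ and $d=H^{C_c}$,
$$H^c\le\log K^*(d,H)\le O_c\big(\sqrt{H\log H}\big).$$
For $d=\lceil H^{C\log_2H}\rceil$,
$$\Omega\big(\sqrt H/\log^3H\big)\le\log K^*(d,H)\le O\big(\sqrt H\log H\big).$$

Appendix A proves the upper bound. Appendices B and C prove the lower bound and the corollary.

**Proof sketch of Theorem 2.** An episode consists of rounds of $m$ binary actions. Outside rare events, the learner gains only if more than three quarters of the actions in a round match a secret $w\in\{\pm1\}^m$. The kernel counts matches using states whose names are redrawn in every episode, so the count is invisible.

This alone says nothing about (2). The set $\mathcal U$ also contains MDPs assembled from pieces of different kernels, and these destroy the count. To keep $V^*$ low, progress must be recorded in the features. We record it as $\langle u_h,w\rangle$ for a displayed vector $u_h$ with three properties.

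1. Its law, averaged over kernels, does not depend on $w$.
2. Under each single kernel it takes only $m^{O(r)}$ values.
3. Under each single kernel, every action changes $\langle u_h,w\rangle$ by about $\pm1$ in expectation, according to whether it matches $w$. These changes are taken back only at the end of the round.

We obtain all three by adding to $u_h$ Gaussian vectors that will be released in any case. The actions affect only their release times. A kernel fixes each vector up to a multiple of $w$ and leaves that multiple random.

Correct actions promise a gain of $m$ per round, whereas taking back a typical round costs at most $m/2$. The promised gain can therefore include an offset that falls linearly with time. The noise in $u_H$ has $\ell_1$ norm about $m\sqrt{bH}$, up to factors in $r$. Once $H\gg bm^2$, the offset overtakes the noise, and the episode can end without paying anything.

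**Discussions.** The hardness comes from bandit feedback. Suppose instead that $M_k$ is revealed after episode $k$. Define $f^k$ by (1) using the pairs seen before episode $k$, with $f^1=0$, and act greedily. Then $0\le f^k\le f^{k+1}\le f^*$, and the pairs of $M_k$ satisfy $\theta_{h,i}+\mu_{h,i}V^{f^k}_{h+1}\le f^{k+1}_{h,i}$. Episode $k$ therefore loses at most $V^*+\sum_h\|f_h^{k+1}-f_h^k\|_1$ in expectation, and the total regret is at most $dH^2$.

Theorem 2 also applies to games. Let an unobserved opponent choose an element of $\prod_i\mathcal U_{h,i}$ at step $h$. The minimax value of this game is $V^*$. The polynomial tabular guarantees in Table 1 thus do not extend to games that are linear in the learner's features, even when the opponent ignores the state. Allowing a polynomial dependence on $\log|\mathcal S|$ does not help, since the construction needs only $\exp(O(m\log m))$ states.

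## 6 Conclusion

We studied the robust linear MDP with changing kernels proposed by Kong et al. (2023), measuring regret against the robust value. Its tabular special case is learnable with polynomially many episodes. The linear problem has stretched-exponential complexity, with exponent $1/2$ in the horizon.

Our results are statistical, and Algorithm 1 is not computationally efficient. We have not determined the lower-order factors in the exponent or the optimal dependence on $\epsilon$.

## A Analysis of Algorithm 1

**Proof of Lemma 1.** Going backward in $h$, let $f^\circ_{h,i}$ be $\sup_{\mathcal U_{h,i}}(\theta+\mu V^{f^\circ}_{h+1})$ rounded up to a multiple of $\kappa$. This certifies every $M\in\mathcal U$. Induction gives $0\le f^\circ_{h,i}\le f^*_{h,i}+\kappa(H-h+1)\le2H$. ∎

**Proof of Lemma 2.** First fix a finitely supported distribution over linear MDPs. Until the last step of the proof, expectations include a draw of $M$ from this distribution, hidden from the policy.

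Let $\nu_1$ be the point mass at $s_1$, and let $\nu_j=\mathbb E\sum_i\mu_{h_j-1,i}$ for $2\le j\le n$. Each $\nu_j$ has mass at most $d$. Since $\phi_i\le1$, every policy satisfies
$$\Pr(s_{h_j}=s)\le\nu_j(s).\tag{5}$$

*A self-consistent policy.* A randomized stage policy $\rho$ assigns a distribution $\rho_j(\cdot\mid s)$ over rules to every pair $(j,s)$. Put $p_j(s)=\Pr^\rho(s_{h_j}=s)$. Starting from $U_{n+1}=0$, define
$$N_j(s,\pi)=\mathbb E^{\rho,j,\pi}\Big[\mathbf 1\{s_{h_j}=s\}\big(Y_j+U_{j+1}(s_{h_{j+1}})\big)\Big],\qquad U_j(s)=\frac{\min_\pi N_j(s,\pi)}{p_j(s)+\kappa\nu_j(s)}.$$
If $\nu_j(s)=0$, then $p_j(s)$ and $N_j(s,\cdot)$ vanish, and we set $U_j(s)=0$.

By backward induction, $0\le U_j\le H-h_j+1$, and all these quantities are continuous in $\rho$. Map $\rho$ to the set of randomized stage policies supported, at every $(j,s)$, on minimizers of $N_j(s,\cdot)$. This map has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which we now call $\rho$.

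*The loss of $\rho$.* At the fixed point,
$$\mathbb E^\rho\big[Y_j+U_{j+1}(s_{h_{j+1}})\big]=\sum_s\big(p_j(s)+\kappa\nu_j(s)\big)U_j(s)\le\mathbb E^\rho U_j(s_{h_j})+\kappa dH.$$
Summing over $j$ gives
$$\mathbb EV_M^\rho\le U_1(s_1)+\kappa ndH.\tag{6}$$

*Comparison with $f$.* For $f\in\mathcal F$, define
$$e_j=(U_j-V^f_{h_j})_+,\qquad S_j^f=\{s:e_j(s)>0\},\qquad E_j=\sum_s\nu_j(s)e_j(s),$$
with $e_{n+1}=0$ and $E_{n+1}=0$. For $s\in S_j^f$, the definition of $U_j$ and the fact that $V^f\ge0$ give
$$\begin{aligned}\kappa\nu_j(s)e_j(s)&\le N_j(s,\pi^f)-p_j(s)V^f_{h_j}(s)\\&\le\mathbb E^{\rho,j,\pi^f}\Big[\mathbf 1\{s_{h_j}=s\}\big(X_j^f+e_{j+1}(s_{h_{j+1}})\big)\Big].\end{aligned}$$
Sum over $s\in S_j^f$ and apply (5):
$$\kappa E_j\le\mathbb E^{\rho,j,\pi^f}\big[\mathbf 1\{s_{h_j}\in S_j^f\}X_j^f\big]+E_{j+1}.$$
Multiply by $\kappa^{-j}$ and sum over $j$. Since $U_1(s_1)-V_1^f(s_1)\le E_1$, we get $U_1(s_1)\le\mathbb E\Phi_M^f(\rho,S)$ for every $f$. With (6), this proves the required inequality on average over $M$. The pair $(\rho,S)$ is a mixture of plans, because all rules can be drawn in advance.

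*Exchanging the quantifiers.* By von Neumann's minimax theorem, for any finite set of MDPs one distribution over plans satisfies the inequality for all of them. Each MDP defines a closed subset of the compact simplex of such distributions. These subsets have the finite intersection property, so they have a common point. ∎

**Proof of Lemma 3.** The features lie in the simplex, so $\sum_tc_t(s,a)=1$. By linearity, a probing step at state $s$ satisfies, for every action $a$, constant $y$ and function $V$,
$$\mathbb E\big[p(s)c_t(s,a)\big(y+\ell_h(s,a_s^t)+V(s_{h+1})\big)\big]=y+\ell_h(s,a)+P_hV(s,a).$$
Let $\mathbb E_k$ condition on the past and on $M_k$. Applying this identity backward through the probed stage gives
$$\mathbb E_k\hat V_k^f=\mathbb E_{(\rho,S)}\Phi^f_{M_k}(\rho,S).$$
Also $|X_j^f|\le3H$, so $|\hat V_k^f|\le G$.

Probing adds at most $\kappa H$ to the expected loss. Lemma 2 therefore gives
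$$\mathbb E_kV_{M_k}^{\pi_k}\le\mathbb E_k\sum_fq_k(f)\hat V_k^f+\kappa H+\kappa ndH.$$
Since $f^\circ$ certifies $M_k$, its residual under $\pi^{f^\circ}$ has nonpositive mean from every starting state. Hence $\mathbb E_k\hat V_k^{f^\circ}\le V^*+\kappa H$. Finally, the standard bound for exponential weights with losses in $[-G,G]$ is
$$\sum_k\Big(\sum_fq_k(f)\hat V_k^f-\hat V_k^{f^\circ}\Big)\le\frac{\log|\mathcal F|}{\eta_0}+\frac{\eta_0G^2K}2=G\sqrt{2K\log|\mathcal F|}.$$
Combine the three inequalities and use $n\le H$. ∎

**Proof of Theorem 1.** Take $\kappa=e^{-\iota}$ and $L=\min\{H,\lceil\sqrt{H\iota/\log\alpha}\,\rceil\}$. The first term in Lemma 3 equals $\epsilon K/2$. The second is at most $\epsilon K/2$ when $K\ge8G^2\log|\mathcal F|/\epsilon^2$. The logarithm of this threshold is $2n\iota+2L\log\alpha+O(\iota)$. Both $n\iota$ and $L\log\alpha$ are at most $\sqrt{H\iota\log\alpha}+\iota$. ∎

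## B Construct the Public Process

We define a controlled process that does not involve the secret. We then show that, for every secret, it is a mixture of small Markov chains with the right drift.

Fix $r$, $b$ and $m=b^r$. Let $C_0\ge32$ be an absolute integer, chosen in Lemma 5, and set
$$\gamma=\frac1{C_0r},\qquad N=bm^2\gamma^{-6},\qquad\eta=\frac\gamma m.$$
Since $b\le m$ and $r\le\log_2m$, we have $N=m^{O(1)}$. We use two facts about discrete Gaussians. The second is standard; see Canonne et al. (2020).

**Lemma 4.** Let $t\in\mathbb Z$ have probabilities proportional to $\exp(-(t-t_0)^2/2s^2)$. Then $|\mathbb Et-t_0|\le1/2$. If $t_0=0$, then $\mathbb Ee^{xt}\le e^{x^2s^2/2}$ for all real $x$.

*Proof.* The derivative of $\mathbb Et$ in $t_0$ is $\mathrm{Var}(t)/s^2\ge0$. By symmetry, $\mathbb Et=t_0$ whenever $2t_0\in\mathbb Z$. This proves the first claim. For the second, complete the square. By Poisson summation, $\sum_t\exp(-(t-y)^2/2s^2)$ has positive Fourier coefficients as a function of $y$, so it is largest at $y=0$. ∎

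### B.1 Definition and size

There are $N$ steps with actions $a_h\in\{\pm1\}$. Let $\bar h\in[m]$ be congruent to $h$ modulo $m$.

For each *level* $l\in[r]$, cut $[N]$ into consecutive *windows* of length $b^l$. Cut each window into $b$ *periods* of length $T=b^{l-1}$. Periods of level 1 are single steps, and periods of level $l+1$ are windows of level $l$. Windows of level $r$ are called *rounds*.

For a window with period length $T$, put
$$\sigma^2=b^2T\gamma^{-4},\qquad\beta=bT\gamma^{-3},\qquad\text{so that}\quad\gamma\sigma^2=b\beta,\quad T\sigma^2=\gamma^2\beta^2.\tag{7}$$
Each window independently draws a hidden vector $g\in(\eta\mathbb Z)^m$ with probabilities proportional to $\exp(-\|g\|_2^2/2\sigma^2)$. For its $j$th period, define
$$y_j=\sum_{h\text{ in period }j}a_he_{\bar h},\qquad c_j=\frac{\langle y_j,g\rangle}\beta,\qquad R_j=\Big(\frac1b\sum_{i<j}c_i^2\Big)^{1/2}.$$
The vectors $y_1,\dots,y_b$ have disjoint supports. Also let
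$$\zeta(c)=\exp\Big(-\frac\gamma{2b}\big[1+(1+c)^2\big]\Big).$$

After the last action of period $j$, the window outputs a vector and a nonnegative *bonus*.

1. If $g$ was released earlier, the vector is $0$. The bonus is $T$ if $j<b$, and $bT$ if $j=b$.
2. If $g$ is unreleased and $j<b$, the window *keeps* $g$ with probability $\zeta(c_j)$ and outputs $(0,0)$. Otherwise it *releases* $g$: the vector is $g$ and the bonus is $bT(1+R_j+2|c_j|/\gamma)$.
3. If $g$ is unreleased and $j=b$, the window releases $g$ with bonus $bTR_b$.

Bonuses are rounded down to multiples of $\gamma$. Let $u_h$ and $B_h$ be the sums of the vectors and bonuses output at all levels before step $h$. We call $(u_h,B_h)_{h\le N+1}$ the *public process*. Throughout this appendix, actions may depend on its past and on independent randomness.

**Lemma 5.** Let $\Xi=\max_h(\|u_h\|_1+B_h)$. There is an event $\mathcal G$ of probability at least $1-2re^{-m}$ on which $\Xi\le N/8$ and every hidden vector has $\|g\|_1\le N$. Moreover, $\mathbb E\,\Xi^2\le N^{O(1)}$.

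*Proof.* Fix a level. It has $N/(bT)$ windows.

*Vectors.* The level's contribution to $u_h$ is always a prefix sum of its hidden vectors. By Lemma 4, for each $v\in\{\pm1\}^m$ the inner products of $v$ with these vectors are independent and sub-Gaussian, with total variance proxy $mNb\gamma^{-4}$. Apply the maximal Chernoff bound and a union bound over $v$. The probability that some prefix sum has $\ell_1$ norm above $N/(16r)$ is at most
$$2^m\exp\Big(-\frac{N\gamma^4}{512r^2mb}\Big)=2^m\exp\Big(-\frac{C_0^2m}{512}\Big)\le e^{-m}.$$

*Bonuses.* Condition on all randomness of the other levels, of the controller, and of the earlier windows of this level. Expose the coordinates of $g$ in the support of $y_j$ only at the end of period $j$, or at the release if that comes first. Until the release, $y_j$ is determined before these coordinates are exposed, and the coordinates are independent and symmetric.

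Thus, up to the release period $J$, the variables $Z_j=c_j/\gamma$ are successive draws from a fixed law. By (7) and Lemma 4, this law is 1-sub-Gaussian. For this calculation, replace the later $c_j$ by independent copies.

Let $Y$ be the window's total bonus divided by $bT$. Then
$$Y\le R_b+\mathbf 1\{J<b\}(3+2|Z_J|).$$
Since $R_b\le\gamma(1+b^{-1}\sum_{j\le b}Z_j^2)$, Jensen's inequality gives
$$\mathbb Ee^{2R_b}\le e^{2\gamma}\,\mathbb Ee^{2\gamma Z_1^2}\le e^{2\gamma}(1-4\gamma)^{-1/2}.$$
Since $1-\zeta(c_j)\le\frac\gamma{2b}[1+(1+|Z_j|)^2]$, summing over the possible values of $J$ gives
$$\mathbb Ee^{\mathbf 1\{J<b\}(6+4|Z_J|)}\le1+\frac\gamma2\,\mathbb E\Big[\big(1+(1+|Z_1|)^2\big)e^{6+4|Z_1|}\Big].$$
By Cauchy–Schwarz, $\mathbb Ee^Y\le e^{C_1\gamma}$ for an absolute constant $C_1$ and all $\gamma\le1/32$. Fix $C_0\ge32\max\{1,C_1\}$. Iterating over the windows, the level's total bonus exceeds $N/(16r)$ with probability at most
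$$\exp\Big(-\frac N{bT}\Big(\frac1{16r}-C_1\gamma\Big)\Big)\le\exp\Big(-\frac N{32rm}\Big)\le e^{-m}.$$

Let $\mathcal G$ be the event that both bounds hold at every level. Then $\Xi\le N/8$, and each $g$ is a difference of two prefix sums, so $\|g\|_1\le N$. Finally, $\Xi$ is at most the sum of $\|g\|_1+bTY$ over at most $N$ windows. Each summand has second moment $N^{O(1)}$. ∎

### B.2 Decomposition along the secret

Fix $w\in\{\pm1\}^m$. Every hidden vector can be written uniquely as
$$g=g^0+t\eta w,\qquad t\in\mathbb Z,\quad g^0\in(\eta\mathbb Z)^m,\quad g_1^0=0.$$
Let $\omega$ be the collection of all the vectors $g^0$. Within a window, define the integers $\lambda_j=\langle y_j,w\rangle$ and $p_j=\langle y_j,g^0\rangle/\eta$. Then
$$|\lambda_j|\le T,\qquad c_j=\eta(p_j+t\lambda_j)/\beta.\tag{8}$$

The *register vector* $z_h\in\mathbb Z^{7r+2}$ is recorded before action $a_h$. For the current window of each level, it holds:

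- a flag saying whether $g$ has been released;
- the partial sums of $\lambda_j$ and $p_j$ in the current period;
- the four sums $\sum\lambda_i$, $\sum\lambda_i^2$, $\sum\lambda_ip_i$ and $\sum p_i^2$ over the completed periods.

These entries are zero at $h=N+1$. The two remaining entries are $B_h/\gamma$ and the sum of $t$ over all released windows.

Let $\mathcal H_h$ consist of $\omega$, the actions through $a_h$, and all release decisions and outputs before step $h$.

**Lemma 6.** Given $w$ and $\omega$, the pair $(u_h,B_h)$ is a function of $(h,z_h)$, and the law of $z_{h+1}$ given $\mathcal H_h$ is a function of $(h,z_h,a_h)$. On $\mathcal G$, all registers have absolute value at most $N^5$.

*Proof.* The released windows are the finished ones and the flagged current ones. The vector $u_h$ is the sum of their $g^0$, plus $\eta w$ times the recorded sum of their $t$. This proves the first claim.

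Given the actions, the likelihood of the past outputs factors over windows. Hence, given $\mathcal H_h$, the integers $t$ of the unreleased windows are independent. For a window that has kept its vector $j$ times, the law of $t$ is
$$Q_j(t)\propto\exp\Big(-\frac{\|g^0+t\eta w\|_2^2}{2\sigma^2}-\frac\gamma{2b}\sum_{i\le j}(1+c_i)^2\Big).\tag{9}$$
By (8), the registers determine this law. Together with $t$ and $a_h$, they also determine the keep probability and the output of any period ending at $h$. They therefore determine the law of $z_{h+1}$.

On $\mathcal G$ we have $|t|\le N/\eta$ and $\|g^0\|_1\le(m+1)N$. Since $N\ge2m^2/\gamma$, both $t$ and every partial sum of $p_j$ have absolute value at most $N^2$. There are at most $N$ windows and $b\le N$, so the last claim follows. ∎

When $m$ divides $h$, let $\Lambda_h=\sum_{h'=h-m+1}^ha_{h'}w_{\bar{h'}}$ be the correlation of the finished round with the secret.

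**Lemma 7.** For every $h\le N$,
$$\mathbb E\big[\langle u_{h+1}-u_h,w\rangle+B_{h+1}-B_h\mid\mathcal H_h\big]\ge a_hw_{\bar h}-\tfrac18-\mathbf 1\{m\mid h\}\Lambda_h.$$

*Proof.* All expectations are conditional on $\mathcal H_h$. Consider a window whose $j$th period ends at $h$. Let $O$ be the inner product of its output vector with $w$, plus its bonus. We claim that
$$\mathbb EO\ge\lambda_j-\mathbf 1\{j=b\}\sum_{i\le b}\lambda_i-3\gamma.\tag{10}$$
In case 1 of the definition, this follows from $|\lambda_i|\le T$.

For the other cases, set
$$D_j=\langle g,w\rangle+\sum_{i\le j}\lambda_i(1+c_i).$$
By (7), the derivative in $t$ of the exponent in (9) is $-\eta D_j/\sigma^2$. So $D_j$ is affine in $t$ and vanishes at the center of the discrete Gaussian $Q_j$. Its slope is $\eta(m+\sum_{i\le j}\lambda_i^2/\beta)\le2\eta m=2\gamma$. Lemma 4 gives
$$|\mathbb E_{Q_j}D_j|\le\gamma.\tag{11}$$
By Cauchy–Schwarz, we also have $\sum_{i<j}|\lambda_ic_i|\le bTR_j$.

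In case 3, $t$ has law $Q_{b-1}$. Thus
$$\mathbb E\langle g,w\rangle\ge-\gamma-\sum_{i<b}\lambda_i-bT\,\mathbb ER_b.$$
The bonus cancels the last term, up to a rounding error of $\gamma$. This proves (10).

In case 2, let $I$ be the indicator of release. The law of $t$ is $Q_{j-1}$, and given $I=0$ it is $Q_j$. We have the identity
$$ID_{j-1}=D_{j-1}-(1-I)D_j+(1-I)\lambda_j(1+c_j).$$
Applying (11) twice gives
$$\mathbb E[ID_{j-1}]\ge-2\gamma+\lambda_j-T\,\mathbb EI-T\,\mathbb E[(1-I)|c_j|].$$
Since $\zeta\le e^{-\gamma/2b}$, we have $\zeta\le(2b/\gamma)(1-\zeta)$. Therefore $\mathbb E[(1-I)|c_j|]\le(2b/\gamma)\mathbb E[I|c_j|]$. Moreover, $\langle g,w\rangle\ge D_{j-1}-(j-1)T-bTR_j$. Together these yield
$$\mathbb E[I\langle g,w\rangle]\ge\lambda_j-2\gamma-\mathbb E\big[I\,bT(1+R_j+2|c_j|/\gamma)\big].$$
The bonus again cancels the last term up to $\gamma$, which proves (10).

Finally, sum (10) over the levels that have a period ending at $h$. A window ending at level $l<r$ is the period ending at level $l+1$, so the sum telescopes to $a_hw_{\bar h}-\mathbf 1\{m\mid h\}\Lambda_h$. The errors total at most $3\gamma r\le1/8$. ∎

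## C Construct the Hard Kernels

We take $H=N+1$. A longer horizon is obtained by appending steps of zero loss, and a larger dimension by appending zero coordinates to $\phi$.

### C.1 Features and loss

Define the finite set of *displays*
$$\mathcal D=\{(u,B)\in(\eta\mathbb Z)^m\times\gamma\mathbb Z_{\ge0}:\|u\|_1+B\le N/8\}.$$
For $h\le N+1$, define the offset
$$o_h=\frac N4-\frac78(h-1)+\frac m2\Big\lfloor\frac{h-1}m\Big\rfloor.$$
Then $|o_h|\le N/4$ and $o_{N+1}=-N/8$. Put $w^+=(w,1)$ and
$$x_h(u,B,a)=\frac{(u+ae_{\bar h},\;B+o_h-1)}N\in\mathbb R^{m+1},\qquad v_h(u,B)=\frac{\langle u,w\rangle+B+o_h}N.$$
On $\mathcal D$ we have $\|x_h\|_1\le1$ and $|v_h|\le1$, as well as
$$\max_a\langle x_h(u,B,a),w^+\rangle=v_h(u,B),\qquad v_1(0,0)=\tfrac14,\qquad v_{N+1}\le0.\tag{12}$$
Lemma 7 and the definition of $o_h$ give
$$\langle x_h(u_h,B_h,a_h),w^+\rangle-\mathbb E[v_{h+1}(u_{h+1},B_{h+1})\mid\mathcal H_h]\le\frac{\mathbf 1\{m\mid h\}}N\Big(\Lambda_h-\frac m2\Big)_+.\tag{13}$$

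Let $W=(2N^5+1)^{7r+2}+1$. A state is a tuple $s=(h,\xi,\tau,u,B)$ consisting of a step, a *coin* $\xi\in\{0,1\}$, a *tag* $\tau\in[W]$ and a display. The initial state is $(1,0,1,0,0)$.

Let $\mathcal E=\{\pm e_1,\dots,\pm e_{m+1}\}$. For each $x$ with $\|x\|_1\le1$, fix a distribution $\psi(x)$ on $\mathcal E$ with mean $x$. The factors are the tuples $(\xi,\tau,a,e)$ with $e\in\mathcal E$, so
$$d=8W(m+1)=m^{O(r)}.$$
The feature $\phi(s,a)$ is the law of $(\xi,\tau,a,e)$ when $e\sim\psi(x_h(u,B,a))$. The loss of a factor is its coin, so $\ell_h(s,a)=\xi$. Neither the features nor the loss depend on $w$.

### C.2 Kernels

Fix $w$ and $\omega$. Let $\mathcal Z_h$ be the set of register vectors at step $h$ that satisfy three conditions:

- they have positive probability given $\omega$ under some action sequence;
- their entries have absolute value at most $N^5$;
- their display lies in $\mathcal D$.

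Add an absorbing symbol $\bot$ with display $(0,0)$. The *truncated chain* is the chain of Lemma 6, except that it moves to $\bot$ in place of any vector outside $\mathcal Z_{h+1}$. We evaluate $x_h$ and $v_h$ on register vectors through their displays. With $z'$ drawn from the truncated chain, define the *deficit*
$$\Delta_h(z,a)=\big(\langle x_h(z,a),w^+\rangle-\mathbb E[v_{h+1}(z')\mid z,a]\big)_+\in[0,2].$$

To draw a kernel for the secret $w$, first draw $\omega$ from its law in Appendix B.2. Then draw independent uniformly random injections $\mathrm{tag}_h:\mathcal Z_h\cup\{\bot\}\to[W]$ for $h\ge2$. At step 1, the zero register vector gets tag 1.

For $h\le N$ and a factor $i=(\xi,\tau,a,e)$, the distribution $\mu_{h,i}$ is sampled as follows.

1. Let $z=\mathrm{tag}_h^{-1}(\tau)$, or $z=\bot$ if the tag is unused.
2. Draw $z'$ from the truncated chain at $(z,a)$.
3. Independently draw a coin $\xi'$ with mean
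$$\frac12-\frac18\Big(\langle e-x_h(z,a),w^+\rangle+\Delta_h(z,a)\Big)\in\Big[0,\frac34\Big].\tag{14}$$
4. Return the state with step $h+1$, coin $\xi'$, tag $\mathrm{tag}_{h+1}(z')$ and the display of $z'$.

The transition after step $H$ is fixed arbitrarily. This defines a random linear MDP. Let $\mathcal U^w_{h,i}$ be the set of all pairs $(\theta_{h,i},\mu_{h,i})$ that it can produce, and let $\mathcal U^w$ be their product. The adversary draws $M_1,\dots,M_K$ independently in this way.

**Lemma 8.** For every $w$, the robust value of $\mathcal U^w$ is at most $N/2-1/32$.

*Proof.* We show by backward induction that every state $s=(h,\xi,\tau,u,B)$ satisfies
$$V_h^*(s)\le\xi+\frac{H-h}2-\frac18v_h(u,B).$$
This includes states whose tag and display come from different kernels. For $h=H$ the inequality follows from (12).

Suppose it holds at $h+1$. For any kernel above and any factor $i=(\xi,\tau,a,e)$, equation (14) gives
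$$\begin{aligned}\mu_{h,i}V^*_{h+1}&\le\frac{H-h}2-\frac18\Big(\langle e,w^+\rangle-\langle x_h(z,a),w^+\rangle+\Delta_h(z,a)+\mathbb Ev_{h+1}(z')\Big)\\&\le\frac{H-h}2-\frac18\langle e,w^+\rangle.\end{aligned}$$
The last expression does not depend on the kernel. Hence
$$f^*_{h,i}\le\xi+\frac{H-h}2-\frac18\langle e,w^+\rangle.$$
Average over $e\sim\psi(x_h(u,B,a))$ and minimize over $a$ using (12). This completes the induction. At the initial state, $\xi=0$ and $v_1=1/4$. ∎

### C.3 The learner's loss

**Lemma 9.** Let $w$ be uniform on $\{\pm1\}^m$, and let $m$ exceed an absolute constant. Every learner has expected total loss at least
$$KN/2-K^2Ne^{-m/8}.$$

*Proof.* Run the learner in the following *reference experiment*. In each episode, the displays come from a fresh copy of the public process, with $(0,0)$ shown in place of any pair outside $\mathcal D$. After the initial state, the tags are independent and uniform, and the coins are independent and fair.

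Nothing that the learner sees in this experiment depends on $w$, and its expected total loss is $KN/2$. For the analysis, we also compute $\omega$ and the register vectors of each episode from $w$.

Now consider the real experiment. In every visited state, the display is that of the register vector $z$ decoded from the tag. Averaging (14) over $e\sim\psi(x_h(z,a))$ shows that the next coin has mean $\frac12-\frac18\Delta_h(z,a)$ and is independent of $z'$. The next tag is uniform and independent of $w$, $\omega$, $z'$, the coin and the past, because $\mathrm{tag}_{h+1}$ is a fresh random injection.

By Lemma 6, we can couple the two experiments with common $w$, $\omega$, registers, states and actions until one of two failures occurs:

- the reference registers *exit*, meaning that $z_{h+1}\notin\mathcal Z_{h+1}$;
- the coins differ, which has conditional probability $\Delta_h(z_h,a_h)/8$.

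We bound the probability of failure in one episode using the reference experiment. By Lemmas 5 and 6, an exit occurs only outside $\mathcal G$, and so has probability at most $2re^{-m}$.

Replacing an exiting register vector by $\bot$ lowers $v_{h+1}$ by at most $\Xi/N$. Summing (13) over the steps taken before the first exit therefore gives
$$\mathbb E\sum_h\Delta_h(z_h,a_h)\le\frac1N\sum_{h\le N,\ m\mid h}\mathbb E\Big(\Lambda_h-\frac m2\Big)_++\frac1N\,\mathbb E[\Xi\,\mathbf 1_{\mathcal G^c}].$$
The reference actions are independent of $w$. Hoeffding's inequality thus gives $\Pr(\Lambda_h>m/2)\le e^{-m/8}$, and the first term is at most $\frac12e^{-m/8}$. By Cauchy–Schwarz and Lemma 5, the second term is at most $N^{O(1)}e^{-m/2}$.

Since $N=m^{O(1)}$, for large $m$ each episode contributes at most
$$2re^{-m}+\tfrac1{16}e^{-m/8}+N^{O(1)}e^{-m/2}\le e^{-m/8}$$
to the failure probability. The coupling therefore fails with probability at most $Ke^{-m/8}$. The two total losses agree when it succeeds, and they always differ by at most $KN$. ∎

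**Proof of Theorem 2.** We have $N+1=O(r^6bm^2)$ and $d=m^{O(r)}$, which determines $C$. Choose $m_0$ so that Lemma 9 applies and $Ne^{-m/40}\le1/64$ for all $m\ge m_0$. For $K\le e^{m/10}$, Lemmas 8 and 9 give
$$\mathbb E_w\,\mathrm{Reg}(K)\ge\frac K{32}-KNe^{-m/40}\ge\frac K{64}.$$
Some secret $w$ attains at least this average. ∎

**Proof of Corollary 1.** The upper bounds follow from Theorem 1 with $\alpha=2$ and $\epsilon=1/100$.

For the first lower bound, fix $r$ with $r/(2r+1)>c$, and take $b=\lfloor(H/(Cr^6))^{1/(2r+1)}\rfloor$ and $C_c=\lceil Cr\rceil$. For large $H$, Theorem 2 applies and $m/10\ge H^c$.

For the second, take $b=2$ and the largest $r$ with $2Cr^64^r\le H$. Then $r\le\log_2H$, so $m^{Cr}\le H^{C\log_2H}$. By maximality, $m=2^r=\Omega(\sqrt H/\log^3H)$. ∎
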